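# Centered Asynchronous Learning Rates Alone Attain the Optimal Rate in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what adaptive learning rates can achieve in min-max optimization without any other device. We study the updates $z_{t+1}=z_t-\alpha A_tg_t$ that Zhuang et al. (2021) used to analyze ACProp, where $A_t$ is positive, diagonal, and fixed before the gradient $g_t$ is observed. For $A_t=I$ this is gradient descent-ascent, which diverges on bilinear games. For every $\delta\in(0,1/4]$ we give an element-wise rule, built from centered gradients, that keeps all entries of $A_t$ in $[1-\delta,1+\delta]$. On every $L$-smooth monotone game, started at distance $D$ from an equilibrium, its last iterate has gradient norm $O(LD/(1+\delta^2T))$. We prove a lower bound of the same order for such learning rates. For fixed $\delta$, the rate is optimal among all deterministic first-order methods. We also show that convergence can fail when coordinates share learning rates in pairs, and when the centered gradient is squared and placed in the denominator.

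## 1 Introduction

Adaptive optimizers are the usual choice for training GANs, and they are credited with being more stable than SGD. Zhuang et al. [1] report such stability for ACProp, which combines two ideas. *Centering* compares the gradient with its running mean, as in AdaBelief [2]. An *asynchronous* update fixes the learning rates before seeing the gradient they multiply, as in AdaShift [3]. ACProp has no momentum in its numerator, so it differs from SGD only through its learning rates. The theory in [1] concerns minimization. It leaves open how much stability learning rates can supply in a game.

The standard methods for games change the direction of the update. Extragradient [4] and the optimistic method [5] have last-iterate gradient norm $\Theta(1/\sqrt T)$ [6, 7]. Adding a pull towards the initial point, called anchoring [8], gives the optimal $O(1/T)$ [9].

Shugart and Altschuler [10] showed that learning-rate schedules alone can make descent-ascent converge, if some rates are negative. Their schedules are optimal on quadratic games. On general convex-concave games with a Lipschitz Hessian they give $O(1/\sqrt T)$.

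Table 1 sorts nonnegative learning rates by two criteria. Three of the four categories cannot guarantee convergence. We show that the fourth is as fast as any first-order method.

**Table 1. Descent-ascent with nonnegative learning rates on monotone games.**

| | Predetermined | Adaptive |
|---|---|---|
| Shared by two or more coordinates | fails | fails (Lemma 3.1) |
| Element-wise | fails [10] | optimal rate $O(1/T)$ (Theorem 4.1) |

The results are as follows.

- **Convergence condition.** Learning rates that are shared by pairs of coordinates fail on a four-dimensional bilinear game, however they are chosen. Dividing by a synchronous second moment, centered at the previous gradient, fails on $xy$ for every decay rate and every schedule.
- **Convergence rate.** We introduce ACMod (asynchronous centered modulation). It moves every coordinate by between $1-\delta$ and $1+\delta$ times the plain gradient step. Its last iterate converges at rate $O(LD/(1+\delta^2T))$, with no logarithm and no dependence on the dimension. On bilinear games, restarts give a linear rate with complexity proportional to the condition number.
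- **Optimality.** The joint dependence on $\delta$ and $T$ cannot be improved, even by an $A_t$ chosen with full knowledge of the game.

To our knowledge, no earlier choice of learning rates, of either sign, gives descent-ascent the optimal rate on all smooth convex-concave games.

## 2 Overview of algorithms

### 2.1 Notations

- $F:\mathbb R^d\to\mathbb R^d$ is the gradient field of the game. For $\min_x\max_yf(x,y)$ we have $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$.
- $F$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. This holds whenever $f$ is convex-concave.
- $z^*$ is an equilibrium, meaning $F(z^*)=0$, and $D=\|z_0-z^*\|$. All norms are Euclidean.
- $g_t=F(z_t)+\zeta_t$ is the observed gradient. The error $\zeta_t$ is zero except in Theorem 4.1.
- $A_t$ is a diagonal preconditioner, identified with the vector of its entries. Products, quotients and scalar functions act element-wise.
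- $c(g,m)=\max\{-2|g|,\min\{g-m,\,2|g|\}\}$ is the *clipped centered gradient*.

### 2.2 Algorithms

Every method in this paper has the form

$$z_{t+1}=z_t-\alpha_tA_tg_t. \tag{1}$$

Following [1], it is *asynchronous* if $A_t$ depends only on $g_0,\dots,g_{t-1}$. ACProp is the case $A_t=(s_{t-1}+\epsilon)^{-1/2}$, where $s_t$ is a moving average of squared centered gradients.

ACMod uses the centered gradient with its sign. Let $\kappa$ be the small absolute constant of Theorem 4.1. Given $\delta\in(0,1/4]$ and a Lipschitz bound $L$, set

$$\rho=\kappa\delta,\qquad \theta=\kappa^2\rho,\qquad \alpha=\frac{\theta}{L},\qquad \frac1{\gamma_t}=\frac1{\kappa^2\theta}+\theta t. \tag{2}$$

> **Algorithm 1: ACMod**
>
> **Initialize** $z_0$, $A_0=1$, $m_0=0$, $n_0=g_0$. **For** $t=0,1,2,\dots$
>
> 1. Observe $g_t$ and set $z_{t+1}=z_t-\alpha A_tg_t$.
> 2. Center: $p_t=c(g_t,m_t)$ and $q_t=c(g_t,n_t)$.
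> 3. Set $A_{t+1}=1+\rho\,(p_t+q_t)/g_t$, with $0/0=0$.
> 4. Fast mean: $n_{t+1}=n_t+\theta(g_t-n_t)$.
> 5. Slow mean: $m_{t+1}=(\gamma_{t+1}/\gamma_t)(m_t+\gamma_tp_t)$.

Since $|c(g,m)|\le2|g|$, every entry of $A_t$ is within $4\rho\le\delta$ of $1$. The method is asynchronous and uses one gradient per step. Each coordinate reads only its own gradient history. Neither $D$ nor $T$ is needed.

**Why modulation helps.** On $f=xy$, the flow $\dot x=-ay$, $\dot y=bx$ satisfies $\frac{d}{dt}\|z\|^2=2(b-a)xy$. When $xy>0$, the gradient of the $x$-player is growing in magnitude and that of the $y$-player is shrinking. The radius therefore decreases if the growing gradient receives the larger learning rate. The ratio $(g-m)/g$ detects this growth.

**Why two means.** Without clipping, the fast term $g-n$ would act as optimism. The slow term would act as anchoring, because the anchored flow $\dot z=-g-(z-z_0)/t$ can be written as $\dot z=-(g-m/2)$ with $m=2t^{-2}\int_0^tsg(s)\,ds$.

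A bounded learning rate cannot deliver either correction in a coordinate whose gradient is near zero. Such a coordinate may stay frozen for arbitrarily long, so ACMod need not track an anchored or optimistic method. We instead prove two energy inequalities that survive the clipping.

## 3 Conditions for convergence

Two examples show which features of the learning rates matter. The proofs are in Appendix A.

### 3.1 *Shared vs element-wise*

**Lemma 3.1.** *Let $f(x,y)=\langle x,y\rangle$ with $x,y\in\mathbb R^2$, and start from $x_0=(1,0)$, $y_0=(0,1)$. Suppose both coordinates of $x$ use one rate $a_t\ge0$ and both coordinates of $y$ use one rate $b_t\ge0$. However these rates are chosen, $\|F(z_t)\|\ge\|F(z_0)\|$ for all $t$.*

This rules out global, per-player and per-layer adaptation. The example consists of two copies of $xy$ run with the same rates. It therefore also recovers the failure of predetermined nonnegative rates, which is due to [10].

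### 3.2 *Squared vs signed centering*

AdaBelief divides by the root of a moving average of squared prediction errors. Its simplest version predicts each gradient by the previous one:

$$z_{t+1}=z_t-\alpha_t\frac{g_t}{\sqrt{s_t}},\qquad s_{t+1}=\beta s_t+(1-\beta)(g_{t+1}-g_t)^2. \tag{3}$$

This is the limit $\beta_1\to0$ of AdaBelief with $\epsilon=0$, after a factor $\beta_1$ is absorbed into $\alpha_t$.

**Lemma 3.2.** *Run (3) on $f=xy$ with any $\beta\in(0,1)$, any positive sequence $\alpha_t$, any positive $s_0$, and any $z_0\ne0$. Then $\inf_t\|z_t\|>0$.*

So element-wise adaptation and centering do not suffice by themselves. It also matters how the centered gradient enters the learning rate.

## 4 Analysis of the convergence rate

**Theorem 4.1 (last-iterate convergence in monotone games).** *There are absolute constants $\kappa\in(0,1/10]$ and $C$ with the following property. Assume that*

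- *$F$ is monotone and $L$-Lipschitz on $\mathbb R^d$;*
- *$F$ has a zero $z^*$.*

*Then for every $\delta\in(0,1/4]$ and every $T\ge0$, ACMod with exact gradients satisfies*

$$\|F(z_T)\|\le\frac{C\,LD}{1+\delta^2T},\qquad\|z_T-z^*\|\le CD. \tag{4}$$

*With arbitrary gradient errors $\zeta_t$, it satisfies*

$$\|F(z_T)\|^2\le\frac{C^2}{(1+\delta^2T)^2}\Big(L^2D^2+\sum_{t=0}^T(1+\delta^2t)^2\|\zeta_t\|^2\Big). \tag{5}$$

The proof is in Appendix B. Boundedness of the iterates is part of the conclusion. Inequality (5) holds along every path, so one may take expectations when the errors are random.

**Theorem 4.2 (lower bound for modulation of depth $\delta$).** *Let $\delta\in(0,1/4]$ and $T\ge1$. Fix a nonnegative schedule $\alpha_t$ that is either constant or bounded by $1/L$. There is $\omega\in(0,L]$ such that, on $f=\omega xy$, every run of (1) with all entries of $A_t$ in $[1-\delta,1+\delta]$ satisfies*

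$$\|F(z_T)\|\ge\frac{LD}{2(1+48\delta^2T)}.$$

The proof is in Appendix C. It places no restriction on the information used to choose $A_t$.

**Theorem 4.3 (oracle complexity; Yoon and Ryu [9], building on Nemirovsky [11]).** *For every deterministic first-order method and every $T$, there is an $L$-smooth biaffine game in sufficiently high dimension on which the output after $T$ gradient queries has $\|F\|\ge LD/(T+1)$.*

**Optimal rate.** By Theorems 4.1 and 4.2, the best worst-case rate for learning rates within a factor $1\pm\delta$ of a constant is

$$\Theta\!\left(\frac{LD}{1+\delta^2T}\right).$$

Asynchrony thus costs at most a constant factor. By Theorem 4.3, for fixed $\delta$, the same is true of giving up momentum, extra gradient queries, anchoring and negative steps.

**Corollary 4.4 (linear rate).** *Under the assumptions of Theorem 4.1, suppose also that $\|F(z)\|\ge\mu\operatorname{dist}(z,F^{-1}(0))$ for all $z$. Whenever $\|g_t\|$ has halved since the last restart, reset $m_t$ to $0$, $n_t$ to $g_t$, and the clock in (2) to $0$. Then ACMod reduces $\|F\|$ by a factor $2^j$ within $O(jL/(\mu\delta^2))$ steps.*

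*Proof.* Appendix B allows any initial preconditioner within $4\rho$ of $1$, so (4) applies after each restart. Choose $z^*$ nearest to the restart point $z$. Then $D\le\|F(z)\|/\mu$, and the gradient norm halves within $\lceil2CL/(\mu\delta^2)\rceil$ steps. ∎

The corollary covers all strongly monotone games with Lipschitz $F$. It also covers every bilinear game with an equilibrium, where $\mu$ is the smallest nonzero singular value. On bilinear games the order $L/\mu$ is optimal, while extragradient needs order $(L/\mu)^2$ [12].

**Remark.** The constants have not been optimized, and the proof gives a very small $\kappa$. We make no claim about the empirical performance of (2). Theorem 4.1 concerns ACMod, and does not assert that ACProp converges in games.

## 5 Related works

The closest work is [10], discussed above. Its rates are predetermined and shared within each player, so they must sometimes be negative. Ours use element-wise feedback and stay close to a positive constant.

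Optimal anchored methods appear in [9, 13], and a version with one gradient per step appears in [14]. Evaluating $F$ at an auxiliary point in the analysis is familiar from last-iterate proofs for the optimistic method [15]. The adaptive methods of [16, 17] retain an optimistic or extragradient step. Feng, Ou and Wang [18] show that equilibria of bilinear games are locally unstable for Adam with a positive stabilizer.

Several ingredients of ACMod have precedents. Jacobs [19] adapted element-wise rates by comparing a gradient with its running mean, although he raised the rate when their signs agree. Cautious optimizers [20] mask a momentum step so that it agrees in sign with the gradient. Limiting a desired force to what a variable coefficient can supply is the principle of semi-active vibration control [21]. The response of Adam to growing gradient magnitudes is studied in [22].

## 6 Conclusion

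An arbitrarily small, asynchronous, element-wise modulation of the learning rate turns gradient descent-ascent into an order-optimal method for smooth monotone games. The exact price of modulation depth $\delta$ is a factor of order $\delta^{-2}$ in the number of steps. Constrained games, adaptation to an unknown $L$, and the optimal sample complexity under noise remain open for this class of updates.

## Appendix A. Analysis of the convergence conditions

### A.1 Proof of Lemma 3.1

One step gives $x'=x-ay$ and $y'=y+bx$, so $\det(x',y')=(1+ab)\det(x,y)$. Hence $\det(x_t,y_t)\ge1$ for all $t$, and

$$\|F(z_t)\|^2=\|x_t\|^2+\|y_t\|^2\ge2\det(x_t,y_t)\ge2=\|F(z_0)\|^2.\qquad∎$$

### A.2 Proof of Lemma 3.2

Let primes denote the next step, and put $a=\alpha_t/\sqrt{s_x}$ and $b=\alpha_t/\sqrt{s_y}$. Then $x'=x-ay$ and $y'=y+bx$. Define

$$w=\frac a{a+b},\qquad U=wy^2+(1-w)x^2.$$

We have $U\le\|z\|^2$, and $U>0$ initially. It suffices to prove $U'\ge U$.

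With $h=(1-\beta)\alpha_t^2/(s_xs_y)$, the recursion (3) reads $s_x'=s_x(\beta+hx^2)$ and $s_y'=s_y(\beta+hy^2)$. Therefore

$$\frac{a'}{b'}=\frac ab\sqrt{\frac{\beta+hy^2}{\beta+hx^2}}.$$

Write $X=|x|$ and $Y=|y|$. The square root lies between $1$ and $Y/X\in[0,\infty]$. So $w'$ lies between $w$ and $w^*=aY/(aY+bX)$. Since $U'$ is affine in $w'$, we only need to check these two values.

For $w'=w$, expansion gives $U'=(1+ab)U$. For $w'=w^*$, it gives

$$\frac{aY+bX}{ab}\,(U'-U)=\frac{(X+Y)(X-Y)^2}{a+b}+XY(aY+bX)+2xy(Y-X).$$

Now $(X+Y)\frac{aY+bX}{a+b}\ge(X+Y)\min\{X,Y\}\ge XY$. By the AM–GM inequality, the first two terms on the right sum to at least $2XY|X-Y|$. This is the absolute value of the third term, so $U'\ge U$. ∎

## Appendix B. Convergence analysis in monotone games

We combine a gradient energy $E_t$ with a distance energy $W_t$. The first decreases up to a term that measures the clipped slow mean. The second decreases by a multiple of exactly that term.

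In this appendix, the constants in $O(\cdot)$ and $\lesssim$ are absolute and **do not depend on $\kappa$**. We shrink $\kappa\le1/10$ finitely many times. We allow any $A_0$ whose entries are within $4\rho$ of $1$.

### B.1 Properties of the clipped centered gradient

For real $g,m$, let $I(m)$ be the closed interval with endpoints $-m$ and $m/3$, and let $\Pi_{I(m)}$ be the projection onto it. Define

$$k(g,m)=g-c(g,m),\qquad\lambda(g,m)=g-\Pi_{I(m)}g,\qquad P(g,m)=\int_0^gc(s,m)\,ds.$$

**Lemma B.1.** *The following hold, with $c,k,\lambda$ evaluated at $(g,m)$ when no arguments are shown.*

*(a) The function $c$ is $2$-Lipschitz in $g$ and $1$-Lipschitz in $m$. Also $|c|\le\min\{2|g|,|g-m|\}$ and $|P(g,m)|\le g^2$.*

*(b) $mk\ge k^2$ and $\lambda c\ge g^2/2-3k^2$.*

*(c) $(g-m)(\lambda-2m/3)\ge(g-m)^2/3$.*

*(d) For all real $u,v$, we have $P(g+u,m+v)\le P(g,m)+cu-\lambda v+\frac32u^2+v^2$.*

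*(e) For $h\in[0,1]$, replacing $m$ by $(1-h)m$ changes $c$ by at most $3h|g|$ and $P$ by at most $\frac32hg^2$.*

*Proof.* (a) The function $c$ is the median of $g-m$, $-2|g|$ and $2|g|$. This gives the claims about $c$, and integration gives the bound on $P$.

(b) The number $k$ is the projection of $m$ onto $[g-2|g|,\,g+2|g|]$. This interval contains $[-|g|,|g|]$ and lies in $[-3|g|,3|g|]$. Hence $mk\ge k^2$ and

$$\min\{|g|,|m|\}\le|k|\le3|g|.$$

Since $0\in I(m)\subset[-|m|,|m|]$, we have $|\Pi_{I(m)}g|\le\min\{|g|,|m|\}\le|k|$. Thus

$$\lambda c=(g-\Pi_{I(m)}g)(g-k)\ge g^2-2|g||k|-k^2\ge g^2/2-3k^2.$$

(c) For $m=0$ we have $\lambda=g$, and the claim is clear. Otherwise scale $(g,m)$ by $1/m$ so that $m=1$. Then

$$\lambda-\tfrac23=\begin{cases}g-1,&g\ge1/3,\\-2/3,&-1\le g\le1/3,\\g+1/3,&g\le-1.\end{cases}$$

In each case this has the sign of $g-1$ and at least one third of its magnitude.

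(d) The inequality $|s-m|\ge2|s|$ is equivalent to $(3s-m)(s+m)\le0$, that is, to $s\in I(m)$. So, almost everywhere, $\partial_mc(s,m)$ is $0$ on $I(m)$ and $-1$ outside it. Since $0\in I(m)$, integration gives $\partial_mP=-\lambda$. The function $\lambda$ is $1$-Lipschitz in each variable.

Changing $g$ to $g+u$ increases $P$ by at most $cu+u^2$, by (a). Changing $m$ to $m+v$ afterwards increases it by at most $-\lambda v+|u||v|+v^2/2$. Add these bounds and use $|u||v|\le(u^2+v^2)/2$.

(e) The projection in (b) is onto an interval containing $0$. So $k(g,(1-h)m)$ lies between $(1-h)k(g,m)$ and $k(g,m)$. The change in $c$ is therefore at most $h|k|\le3h|g|$. Integration gives the bound for $P$. ∎

### B.2 One-step estimates

Define

$$\Delta_t=g_{t+1}-g_t,\qquad e_t=g_t-n_t,\qquad k_t=g_t-p_t,$$

$$u_t=A_{t+1}g_t=g_t+\rho(p_t+q_t),\qquad r_t=A_tg_t-u_t.$$

Then $z_{t+1}=z_t-\alpha(u_t+r_t)$, and $r_t$ is the error caused by asynchrony. We also use an auxiliary point, which the algorithm never queries:

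$$\tilde z_t=z_t-\alpha e_t,\qquad b_t=F(\tilde z_t)-g_t.$$

Since $\alpha L=\theta$,

$$\|b_t\|\le\theta\|e_t\|+\|\zeta_t\|. \tag{6}$$

All error terms will be measured against the nonnegative numbers $R_t$ and $Z_t$ given by

$$R_t^2=\|\Delta_t\|^2+\|r_t\|^2+\rho\theta\|e_t\|^2+\rho\gamma_t\|g_t\|^2,\qquad Z_t=\|\zeta_t\|+\|\zeta_{t+1}\|.$$

By (2) we have $\rho\le\kappa$, $\theta=\kappa^2\rho$ and $\gamma_t\le\kappa^4\rho$. Consequently

$$\theta\|e_t\|\le\kappa R_t,\qquad\rho\|e_t\|\le R_t/\kappa,\qquad\gamma_t\|g_t\|\le\kappa^2R_t,\qquad\theta\gamma_t\|g_t\|^2\le\kappa^2R_t^2. \tag{7}$$

The two means evolve by

$$e_{t+1}-e_t=\Delta_t-\theta e_t,\qquad m_{t+1}=(1-\theta\gamma_{t+1})(m_t+\gamma_tp_t). \tag{8}$$

**Lemma B.2.** *For every $t$,*

$$\|u_{t+1}-u_t\|\lesssim R_t,\qquad\|r_{t+1}\|\lesssim\kappa R_t,\qquad\|b_t\|+\|b_{t+1}\|\lesssim\kappa R_t+Z_t.$$

*Proof.* Lemma B.1(a,e), together with (7) and (8), gives

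$$\|q_{t+1}-q_t\|\le2\|\Delta_t\|+\theta\|e_t\|\lesssim R_t,$$

$$\|p_{t+1}-p_t\|\le2\|\Delta_t\|+2\gamma_t\|g_t\|+3\theta\gamma_{t+1}\|g_t+\Delta_t\|\lesssim R_t.$$

Hence $u_{t+1}-u_t=\Delta_t+O(\rho R_t)$, which proves the first bound. For the second,

$$r_{t+1}=u_t+A_{t+1}\Delta_t-u_{t+1}=(A_{t+1}-1)\Delta_t+O(\rho R_t)=O(\rho R_t).$$

The third follows from (6), (7) and $\|e_{t+1}\|\le\|e_t\|+\|\Delta_t\|$. ∎

### B.3 The gradient energy

For vectors write $\mathcal P(g,m)=\sum_iP(g_i,m_i)$. Define

$$G_t=\tfrac12\|g_t\|^2+\rho\Big(\mathcal P(g_t,m_t)+\mathcal P(g_t,n_t)+\tfrac13\|n_t\|^2\Big),$$

$$E_t=G_t+\langle b_t,u_t\rangle+2\|r_t\|^2.$$

**Lemma B.3.** *For sufficiently small $\kappa$,*

$$\tfrac14\|g_t\|^2-O(\|\zeta_t\|^2)\le E_t\lesssim\|g_t\|^2+\rho\|e_t\|^2+\|r_t\|^2+\|\zeta_t\|^2, \tag{9}$$

$$\frac{E_{t+1}}{\gamma_{t+1}^2}-\frac{E_t}{\gamma_t^2}\le-\frac{R_t^2}{6\gamma_t^2}+\frac{4\rho}{\gamma_t}\|k_t\|^2+O\Big(\frac{Z_t^2}{\gamma_t^2}\Big). \tag{10}$$

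*Proof.* **Size of the energy.** By (6) and $\|u_t\|\le2\|g_t\|$,

$$|\langle b_t,u_t\rangle|\le3\theta\|g_t\|^2+\theta\|n_t\|^2+2\|\zeta_t\|\|g_t\|.$$

Each $\mathcal P$ term has absolute value at most $\|g_t\|^2$, and $\theta\le\rho/3$. Young's inequality now gives the lower bound in (9). For the upper bound, use also $\|n_t\|^2\le2\|g_t\|^2+2\|e_t\|^2$.

**Change of $G_t$.** For the fast mean, apply Lemma B.1(d) with increments $\Delta_t$ and $\theta e_t$. Add the identity

$$\tfrac13\|n_{t+1}\|^2-\tfrac13\|n_t\|^2=\tfrac23\theta\langle n_t,e_t\rangle+\tfrac13\theta^2\|e_t\|^2.$$

By Lemma B.1(c) and (7), the quantity $\mathcal P(g_t,n_t)+\frac13\|n_t\|^2$ increases by at most

$$\langle\Delta_t,q_t\rangle-\tfrac\theta3\|e_t\|^2+O(R_t^2).$$

For the slow mean, apply Lemma B.1(d) with increments $\Delta_t$ and $\gamma_tp_t$. Then apply Lemma B.1(e) with $h=\theta\gamma_{t+1}$. By Lemma B.1(b), $\mathcal P(g_t,m_t)$ increases by at most

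$$\langle\Delta_t,p_t\rangle-\tfrac{\gamma_t}2\|g_t\|^2+3\gamma_t\|k_t\|^2+O\big(\|\Delta_t\|^2+\gamma_t^2\|g_t\|^2+\theta\gamma_t\|g_{t+1}\|^2\big).$$

The remainder is $O(R_t^2)$ by (7). Both remainders enter $G_t$ with the factor $\rho\le\kappa$, so

$$G_{t+1}-G_t\le\langle\Delta_t,u_t\rangle+\tfrac12\|\Delta_t\|^2-\tfrac{\rho\theta}3\|e_t\|^2-\tfrac{\rho\gamma_t}2\|g_t\|^2+3\rho\gamma_t\|k_t\|^2+O(\kappa R_t^2). \tag{11}$$

**Monotonicity.** Put $\xi_t=\Delta_t+r_t-\theta e_t$, so that $\|\xi_t\|\lesssim R_t$. By (8),

$$\tilde z_{t+1}-\tilde z_t=-\alpha(u_t+\xi_t),\qquad F(\tilde z_{t+1})-F(\tilde z_t)=\Delta_t+b_{t+1}-b_t.$$

Monotonicity of $F$ gives $\langle\Delta_t+b_{t+1}-b_t,\,u_t+\xi_t\rangle\le0$. Rearrange, then use Lemma B.2 and (7):

$$\begin{aligned}
&\langle\Delta_t,u_t\rangle+\langle b_{t+1},u_{t+1}\rangle-\langle b_t,u_t\rangle\\
&\qquad\le-\langle\Delta_t,\xi_t\rangle-\langle b_{t+1}-b_t,\xi_t\rangle+\langle b_{t+1},u_{t+1}-u_t\rangle\\
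&\qquad\le-\|\Delta_t\|^2+\|\Delta_t\|\|r_t\|+O(\kappa R_t^2+Z_tR_t).
\end{aligned} \tag{12}$$

Lemma B.2 also gives $2\|r_{t+1}\|^2-2\|r_t\|^2\le-2\|r_t\|^2+O(\kappa R_t^2)$. Add this to (11) and (12), and use $\|\Delta_t\|\|r_t\|\le\frac14\|\Delta_t\|^2+\|r_t\|^2$. The four terms of $R_t^2$ then appear with coefficients $-\frac14,-1,-\frac13,-\frac12$. Hence

$$E_{t+1}-E_t\le-\tfrac14R_t^2+3\rho\gamma_t\|k_t\|^2+O(\kappa R_t^2+Z_tR_t).$$

For small $\kappa$, Young's inequality yields

$$E_{t+1}-E_t\le-\tfrac15R_t^2+3\rho\gamma_t\|k_t\|^2+O(Z_t^2). \tag{13}$$

**Weighting.** Since $\gamma_{t+1}^{-1}=\gamma_t^{-1}+\theta$, we have

$$\gamma_t^{-2}\le\gamma_{t+1}^{-2}\le\tfrac43\gamma_t^{-2},\qquad\gamma_{t+1}^{-2}-\gamma_t^{-2}\le3\theta\gamma_t\cdot\gamma_t^{-2}.$$

By (7), the right side of (9) multiplied by $\theta\gamma_t$ is $O(\kappa R_t^2+Z_t^2)$. Therefore

$$(\gamma_{t+1}^{-2}-\gamma_t^{-2})E_t\le\gamma_t^{-2}\,O(\kappa R_t^2+Z_t^2).$$

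Add $\gamma_{t+1}^{-2}$ times (13), and shrink $\kappa$ to obtain (10). ∎

### B.4 The distance energy

Let $S_t=m_t/\gamma_t$. Step 5 of the algorithm says that $S_{t+1}=S_t+p_t$. Define

$$V_t=\frac{z_t-z^*}{\alpha}+\rho S_t,\qquad W_t=\tfrac12\|V_t\|^2+\tfrac\rho2\|S_t\|^2.$$

Then

$$\|z_t-z^*\|/\alpha\le\|V_t\|+\rho\|S_t\|\lesssim\sqrt{W_t}. \tag{14}$$

**Lemma B.4.** *For sufficiently small $\kappa$,*

$$W_{t+1}-W_t\le-\frac\rho{\gamma_t}\|k_t\|^2+\frac{R_t^2}{24\gamma_t^2}+\frac{Z_t^2}{\gamma_t^2}+O\Big(\frac{\gamma_t^2}{\kappa^2}W_t\Big). \tag{15}$$

*Proof.* We have

$$V_{t+1}-V_t=-A_tg_t+\rho p_t=-(g_t+\rho q_t+r_t).$$

The middle expression has norm at most $2\|g_t\|$. Expanding both squares in $W_{t+1}$ gives

$$W_{t+1}-W_t\le-\frac1\alpha\langle z_t-z^*,g_t\rangle-\rho\langle S_t,k_t\rangle-\langle V_t,\rho q_t+r_t\rangle+3\|g_t\|^2.$$

We bound the four terms in order.

1. Monotonicity gives $\langle z_t-z^*,F(z_t)\rangle\ge0$. By (14), the first term is at most $O(Z_t\sqrt{W_t})$.
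2. By Lemma B.1(b), $\langle S_t,k_t\rangle\ge\|k_t\|^2/\gamma_t$.
3. Since $\|q_t\|\le\|e_t\|$, (7) bounds the third term by $O(R_t\sqrt{W_t}/\kappa)$.
4. By (7), $3\|g_t\|^2\le3\kappa^4R_t^2/\gamma_t^2$.

By Young's inequality, the bounds in items 1 and 3 sum to at most

$$\frac{R_t^2/48+Z_t^2}{\gamma_t^2}+O\Big(\frac{\gamma_t^2}{\kappa^2}W_t\Big).$$

Since $3\kappa^4\le1/48$, inequality (15) follows. ∎

### B.5 Proof of Theorem 4.1

Let $H_t=E_t/\gamma_t^2+4W_t$. Add (10) to four times (15). The terms in $R_t$ and in $k_t$ cancel, leaving

$$H_{t+1}-H_t\lesssim\frac{\gamma_t^2}{\kappa^2}W_t+\frac{Z_t^2}{\gamma_t^2}. \tag{16}$$

At time zero we have $e_0=0$, $S_0=0$, $\|r_0\|\le8\rho\|g_0\|$ and $\|g_0\|\le LD+\|\zeta_0\|$. So (9) gives $E_0\lesssim L^2D^2+\|\zeta_0\|^2$. Also $W_0=L^2D^2/(2\theta^2)\le L^2D^2/\gamma_0^2$. Put

$$B_T=\frac{L^2D^2}{\gamma_0^2}+\sum_{t=0}^T\frac{\|\zeta_t\|^2}{\gamma_t^2}.$$

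Sum (16) and use the lower bound in (9). For every $T$,

$$\frac{\|g_T\|^2}{\gamma_T^2}+W_T\lesssim B_T+\sum_{t<T}\frac{\gamma_t^2}{\kappa^2}W_t.$$

The sequence $B_T$ is nondecreasing. Comparison with an integral gives

$$\sum_{t\ge0}\gamma_t^2\le\gamma_0^2+\gamma_0/\theta\le2\kappa^2.$$

The discrete Grönwall inequality therefore yields

$$\frac{\|g_T\|^2}{\gamma_T^2}+W_T\lesssim B_T. \tag{17}$$

By (2), $\gamma_0/\gamma_t=1+\kappa^8\delta^2t$. Multiply (17) by $\gamma_0^2$ and use $\|F(z_T)\|\le\|g_T\|+\|\zeta_T\|$:

$$(1+\kappa^8\delta^2T)^2\|F(z_T)\|^2\lesssim L^2D^2+\sum_{t=0}^T(1+\kappa^8\delta^2t)^2\|\zeta_t\|^2.$$

Now fix $\kappa$. Since $\kappa^8(1+\delta^2t)\le1+\kappa^8\delta^2t\le1+\delta^2t$, this proves (5) and the first bound in (4). With exact gradients, (14) and (17) give

$$\|z_T-z^*\|\lesssim\alpha LD/\gamma_0=D/\kappa^2,$$

which is the second bound in (4). ∎

## Appendix C. Proof of the lower bound (Theorem 4.2)

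On $f=\omega xy$ we have $\|F(z)\|=\omega\|z\|$ and $D=\|z_0\|$. A step with rates $a,b\in[(1-\delta)\alpha_t,(1+\delta)\alpha_t]$ gives

$$\|z'\|^2=\|z\|^2+2\omega(b-a)xy+\omega^2(a^2y^2+b^2x^2).$$

Put $h_t=\omega\alpha_t$. Since $|b-a|\le2\delta\alpha_t$ and $(1-\delta)^2\ge1/2$,

$$\|z_{t+1}\|^2\ge\big(1-2\delta h_t+h_t^2/2\big)\|z_t\|^2. \tag{18}$$

If the schedule is a constant larger than $1/L$, take $\omega=L$. Then $h_t>1$, the factor in (18) is at least $1$, and $\|F(z_T)\|\ge LD$.

Otherwise $h_t\le1$ for every $\omega\le L$, and

$$1-2\delta h_t+h_t^2/2\ge(1-2\delta h_t)(1+h_t^2/2)\ge\exp\big(-4\delta h_t+h_t^2/3\big).$$

Let $\bar\alpha$ be the mean of $\alpha_0,\dots,\alpha_{T-1}$. By convexity of the square,

$$\|z_T\|^2\ge D^2\exp\Big(T\big(\omega^2\bar\alpha^2/3-4\delta\omega\bar\alpha\big)\Big).$$

If $L\bar\alpha\ge12\delta$, take $\omega=L$. The exponent is nonnegative, so again $\|F(z_T)\|\ge LD$.

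If $L\bar\alpha<12\delta$, take $\omega=L/(1+48\delta^2T)$. The exponent is at least $-1$, so

$$\|F(z_T)\|\ge e^{-1/2}\omega D\ge\frac{LD}{2(1+48\delta^2T)}.\qquad∎$$
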